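# Plane Reproduction in Sign Agnostic Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign Agnostic Learning (SAL), due to Atzmon and Lipman, fits a signed implicit function to unsigned geometric data. Its main theoretical guarantee is plane reproduction: for data lying in a hyperplane, the loss of a linear model has a critical point whose zero level-set is that hyperplane. The existing proof computes the gradient of the loss and locates a zero of it.

This paper gives a short proof that uses only values of the loss. We minimize over the one-parameter family of models vanishing on the hyperplane, and a single inequality, obtained by reflection, shows that the minimizer is critical in every direction.

The argument is the same for continuous and discrete sampling distributions, and for smooth and non-smooth losses.

## 1. Introduction

A neural network $f$ with weights $\theta$ can describe a surface through its zero level-set,

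$$\mathcal S=\{x\in\mathbb R^d \mid f(x;\theta)=0\}.\tag{1}$$

Such networks are often fitted to signed distances [9]. Atzmon and Lipman [2] showed how to fit them to unsigned distances, using a loss that ignores the sign of $f$. Since a smooth surface is flat to first order, a basic test for such a loss is whether it recovers a plane from planar data. Their *plane reproduction* theorem [2, Theorem 3] says that it does. This theorem is our subject. The weight initialization of [2] is independent of it and is not revisited here.

In this paper we prove plane reproduction from two observations. Let $p$ be the signed distance to the plane and $r$ the reflection in it.

1. Among the multiples $\alpha p$ there is one of least loss, and it is not zero.
2. Replacing an affine function $\theta$ by $\bar\theta=-\theta\circ r$ preserves the loss, and $\theta+\bar\theta$ is always a multiple of $p$.

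At the best multiple of $p$, a small step $v$ and its mirror image $\bar v$ therefore have the same cost. Taking both steps leads to another multiple of $p$, which cannot be better. So neither step decreases the loss to first order. The Appendix contains the complete proof, whose only tools from integration theory are Fatou's lemma and dominated convergence.

## 2. Previous work

### 2.1. Learning surfaces from raw data

**Sign agnostic losses.** The closest work is the original proof of Atzmon and Lipman [2], and we know of no other proof of their theorem. They assume a continuous sampling density and differentiate under the integral. They split the gradient integral into two half-spaces and fold one onto the other, tracking the parity of each derivative. They then apply the intermediate value theorem to the surviving scalar integral, whose sign is controlled through an auxiliary monotone minorant. Distributions with a discrete part are left to a similar argument.

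We borrow from their proof the reflection, and the idea of examining small and large $\alpha$ through the bounds on the non-linearity. In contrast to it, we need no gradient formula, half-space decomposition, density, or continuity of the gradient.

**Other guarantees.** Gropp et al. [6] prove plane reproduction for a different, eikonal loss by diagonalizing it and classifying its critical points. Atzmon and Lipman [3] add derivatives to SAL and prove a minimal length property in the plane. Neither result contains the theorem considered here.

### 2.2. Symmetry and critical points

**Symmetric criticality.** Palais [8] gave conditions under which a point that is critical among symmetric points is critical outright. Krawcewicz and Marzantowicz [7] obtained a version for locally Lipschitz functions. Our second observation is an instance of this principle for a group of order two. We prove the required case directly.

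**Neural network losses.** Arjevani and Field [1] and Xie and Smidt [10] use symmetries of the weights to study critical points of network losses. In our setting the symmetric weights form a line, which makes the problem one-dimensional.

## 3. Sign agnostic learning

For data $\mathcal X\subset\mathbb R^d$ and the linear model $f(x;\theta)=\varphi(w^Tx+b)$, $\theta=(w,b)$, the SAL loss is

$$L(\theta)=\mathbb E_{x\sim D}\ \tau\big(f(x;\theta),h(x)\big).\tag{2}$$

The expectation is assumed to exist and be finite for every $\theta$. We recall the ingredients from [2], spelling out the conventions that are implicit there.

**Unsigned distance and distribution.** The function $h\ge 0$ is a measurable distance to $\mathcal X$, positive outside the closure of $\mathcal X$. The distribution $D$ is a probability measure determined by $\mathcal X$. Both commute with rigid motions of the data. We use only the consequence that a reflection fixing $\mathcal X$ pointwise preserves $h$ and $D$.

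**Unsigned similarity function.** For all $a,y\ge0$ the function $\tau$ satisfies:

- (i) $\tau(-a,y)=\tau(a,y)$;
- (ii) $\tau(a,y)-\tau(0,y)=\int_0^a\rho(s-y)\,ds$.

Here $\rho$ is non-decreasing and $\rho(s)$ has the sign of $s$. (Section 6.2 treats functions $\rho$ that vanish on an interval.) Property (ii) is the integrated form of $\partial\tau/\partial a=\rho(a-y)$, and it makes $\tau(\cdot,y)$ convex on $[0,\infty)$. The standard examples are $\tau_\ell(a,y)=\big||a|-y\big|^\ell$, $\ell\ge1$.

**Strong non-linearity.** The function $\varphi$ is odd and, for some $\beta>0$,

$$\beta\le\frac{\varphi(a')-\varphi(a)}{a'-a}\le\beta^{-1}\qquad(a\ne a').\tag{3}$$

This is the integrated form of $\beta\le\varphi'\le\beta^{-1}$.

**1D example.** Take $\mathcal X=\{0\}\subset\mathbb R$, $h(x)=|x|$, $\varphi(a)=a$, $\tau=\tau_1$, and a centered Gaussian $D$. Then $L(\alpha,0)=|\alpha-1|\,\mathbb E|x|$ for $\alpha\ge0$, so the loss has a corner at the perfect reconstruction. A statement covering $\tau_1$ must therefore allow non-smooth critical points.

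**Definition 1.** *The weights $\theta^*$ are a critical point of $L$ if both of the following hold:*

- *(a) $\nabla L(\theta^*)=0$, whenever $L$ is differentiable at $\theta^*$;*
- *(b) for every $v\in\mathbb R^{d+1}$,*

$$\limsup_{\theta\to\theta^*,\ \varepsilon\downarrow0}\frac{L(\theta+\varepsilon v)-L(\theta)}{\varepsilon}\ge0,$$

*where $\theta=\theta^*$ is allowed in the limit.*

Condition (a) is the conclusion reached in [2], where the loss is treated as differentiable. For locally Lipschitz $L$, condition (b) is the usual requirement that zero belong to Clarke's generalized gradient [4, 5].

## 4. Properties

### 4.1. Plane reproduction

The following is Theorem 3 of [2], with the extra information that the critical point is optimal on its line.

**Theorem 1.** *Let $\mathcal X$ be contained in the hyperplane $\mathcal P=\{x\mid n^Tx+c=0\}$, $\|n\|=1$. For some $\alpha^*>0$, the weights $\theta^*=(\alpha^*n,\alpha^*c)$ minimize the loss (2) among all multiples of $(n,c)$, and are a critical point of it.*

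Since $\alpha^*>0$ and $\varphi$ vanishes only at $0$, the zero level-set of $f(\cdot\,;\theta^*)$ is exactly $\mathcal P$. The proof is in Section 6.1.

### 4.2. Discrete and non-smooth losses

The experiments of [2] use $\tau_1$, whose derivative jumps. Their $L^0$ loss also places positive mass on the data itself. In such settings the gradient need not be continuous, as the 1D example shows, so the intermediate value theorem is unavailable. The loss still attains its minimum along the line, and Theorem 1 includes these cases with no separate argument.

## 5. Conclusions

Plane reproduction for SAL follows from a one-dimensional minimization and a reflection, with no formula for the gradient. Like the original theorem, the result concerns criticality. It does not assert that the plane is a local minimum among all weights, or that gradient descent finds it. Conditions guaranteeing this, in the spirit of [6], are a natural next question.

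## 6. Appendix

### 6.1. Proof of Theorem 1

**Theorem 1.** *Let $\mathcal X$ be contained in the hyperplane $\mathcal P=\{x\mid n^Tx+c=0\}$, $\|n\|=1$. For some $\alpha^*>0$, the weights $\theta^*=(\alpha^*n,\alpha^*c)$ minimize the loss (2) among all multiples of $(n,c)$, and are a critical point of it.*

*Proof.* Identify $\theta=(w,b)$ with the affine function $w^Tx+b$, and put $p=(n,c)$.

**Minimizing on the line.** The function $g(\alpha)=L(\alpha p)$ is even by (i). Points of $\mathcal P$ contribute a constant to $g$, so if $D(\mathcal P)=1$ we take $\alpha^*=1$. Otherwise, for $x\notin\mathcal P$ and $\alpha\ge0$, write

$$t=|p(x)|>0,\qquad a_\alpha=\varphi(\alpha t),\qquad F_\alpha=\tau(a_\alpha,h(x)).$$

By (i) and (ii), for $\alpha>0$ the quotient $(g(\alpha)-g(0))/\alpha$ is the $D$-integral, over $x\notin\mathcal P$, of

$$q_\alpha=\frac{F_\alpha-F_0}{\alpha}=\frac{a_\alpha}{\alpha}\cdot\left(\frac1{a_\alpha}\int_0^{a_\alpha}\rho\big(s-h(x)\big)\,ds\right).$$

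The first factor lies in $[\beta t,\beta^{-1}t]$ by (3). The second is a running average of a non-decreasing function. It is therefore non-decreasing in $\alpha$, negative for small $\alpha$ (as $h(x)>0$), and positive for large $\alpha$. Hence

$$\begin{aligned}
&\limsup_{\alpha\to0}q_\alpha<0,&& q_\alpha\le\beta^{-2}|q_1|\quad\text{for }\alpha\le1,\\
&\liminf_{\alpha\to\infty}q_\alpha>0,&& q_\alpha\ge-\beta^{-2}|q_1|\quad\text{for }\alpha\ge1.
\end{aligned}$$

Since $q_1=F_1-F_0$ is integrable, Fatou's lemma applies at both ends. It gives $g(\alpha)<g(0)$ for small $\alpha>0$, and $g(\alpha)\to\infty$ as $\alpha\to\infty$.

Moreover, $g$ is continuous by dominated convergence. Indeed, for $0\le\alpha\le A$, convexity of $\tau(\cdot,h(x))$ on $[0,\infty)$ and the bound $a_A\le\beta^{-2}(a_{2A}-a_A)$ give

$$F_A-\beta^{-2}|F_{2A}-F_A|\le F_\alpha\le\max(F_0,F_A).$$

So $g$ attains its minimum at some $\alpha^*>0$. Put $\theta^*=\alpha^*p$.

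**Reflecting.** Let $r(x)=x-2p(x)n$ be the reflection in $\mathcal P$, and set

$$\bar\theta=-\theta\circ r=2(w^Tn)\,p-\theta.$$

The map $\theta\mapsto\bar\theta$ is linear and fixes $p$. It preserves $L$, because $r$ preserves $D$ and $h$, $\varphi$ is odd, and $\tau$ satisfies (i). Thus $L(\theta^*+\varepsilon\bar v)=L(\theta^*+\varepsilon v)$ for every direction $v$ and every $\varepsilon>0$. Since $v+\bar v$ is a multiple of $p$, minimality gives

$$\begin{aligned}
0&\le L(\theta^*+\varepsilon\bar v+\varepsilon v)-L(\theta^*)\\
&=\big[L(\theta^*+\varepsilon\bar v+\varepsilon v)-L(\theta^*+\varepsilon\bar v)\big]+\big[L(\theta^*+\varepsilon v)-L(\theta^*)\big].
\end{aligned}$$

For each $\varepsilon$ one of the two brackets is non-negative, which proves (b). If $L$ is differentiable at $\theta^*$, each bracket equals $\varepsilon\,\nabla L(\theta^*)^Tv+o(\varepsilon)$. Then $\nabla L(\theta^*)^Tv\ge0$ for every $v$, which proves (a). ∎

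### 6.2. Remarks on the hypotheses

These remarks compare our conventions with those of [2]. The proof above does not use them.

**Weakly increasing $\rho$.** Suppose only that $\rho$ is non-decreasing with $\rho(0)=0$. The proof in [2] needs its scalar gradient to take both signs. This requires that

- $\rho$ be positive somewhere, and
- with positive probability, $x\notin\mathcal P$ and $\rho(a-h(x))<0$ for some $a>0$.

Under these two conditions our proof still applies. The only change is that $\limsup_{\alpha\to0}q_\alpha$ is non-positive everywhere and negative with positive probability, which suffices for Fatou's lemma.

Without them there may be no positive critical multiple. For example, take $\rho(s)=\max(s,0)$, $\varphi(a)=a$, $h=1$ off $\mathcal X$, and $D$ Gaussian. Then $g'(\alpha)>0$ for all $\alpha>0$. The statement allowing $\alpha^*=0$ remains true in all cases, because $L$ is even and so $0$ is critical.

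**Differentiability.** Here is a sufficient condition for the differentiability taken for granted in [2]. Let $D$ have a density, let $\rho$ be continuous, and suppose that

$$M_K(x)=(1+\|x\|)\,\big|\rho\big(K(1+\|x\|)-h(x)\big)\big|$$

is $D$-integrable for every $K\ge0$. If $w\ne0$, then $w^Tx+b$ has a density, so it almost surely avoids $0$ and the null set where $\varphi$ has no derivative. The integrand of (2) is thus almost surely differentiable at $(w,b)$. On the ball $\|\theta\|\le R$ it is Lipschitz in $\theta$, with the integrable constant $\beta^{-1}(M_0+M_{R/\beta})$. By dominated convergence, $L$ is differentiable at $(w,b)$. In this setting Theorem 1 gives $\nabla L(\alpha^*n,\alpha^*c)=0$ in the classical sense.
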